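# Weak Stationarity: A Direct Proof of the Extended Extremal Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kruger's dual criterion of weak stationarity for finitely many closed sets in an Asplund space is proved from the definition of such a space and the Ekeland variational principle. No subdifferential sum rule, smooth variational principle, renorming or separable reduction is invoked. The proof gives the criterion in its sharp form: the primal and dual constants are equal. It also covers closed-graph mappings between two Asplund spaces.

**Keywords:** weak stationarity, extremal principle, Fréchet normal cones, Ekeland variational principle, Asplund spaces

## 1 Introduction

Kruger [13] attaches two constants to a finite system of sets at a common point. The primal constant $\hat\theta$ measures how far the sets can be shifted before they locally cease to meet. The dual constant $\eta$ measures how nearly their Fréchet normals can cancel. The main result of [13], its Theorem 1, says that $\hat\theta\le\eta$ in any normed space, and that $\eta\le\hat\theta/(1-\hat\theta)$ if the space is Asplund, the sets are closed and $\hat\theta<1$. For closed sets in an Asplund space the constants therefore vanish together. This is the *extended extremal principle*. In that setting they were later shown to be equal (see [14, 15]).

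The proof in [13] combines the Ekeland variational principle with Fabian's *fuzzy sum rule* [8]. Later work has isolated this argument in general separation theorems [2, 20], and the recent accounts [3, 4] rest on the same two tools.

The difficulty lies in the sum rule, which is itself equivalent to the extremal principle [17, 18]. Its usual proof has five stages:

1. Separable subspaces of an Asplund space have separable duals.
2. Such subspaces admit Fréchet smooth norms.
3. A smooth norm yields the smooth variational principle of Borwein and Preiss [1].
4. That principle yields the sum rule in the subspaces.
5. A separable reduction carries the rule to the whole space.

See [5] and [9, Section 2] for modern treatments of these techniques. The proof of the extremal principle in [17, Theorem 2.20] also passes through renorming and separable reduction.

The simplification offered here is to replace all five stages by three short lemmas. The first differentiates one sublinear function, which is possible by the definition of an Asplund space. The second applies the Ekeland principle to obtain an approximate normal. The third repeats the second to obtain an exact normal. The theorem then follows by testing one inequality in two directions, with no subdifferentials to compute. The only results quoted in the proof are the Ekeland principle and the fact that finite products of Asplund spaces are Asplund. Both are used in [13] as well.

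The statements are known, and so are several of the ideas. Lemma 1 is a weak form of the Fabian–Preiss lemma on $\varepsilon$-differentiability [11] (see also [10]), and it uses the familiar device of an almost maximal difference quotient (cf. [16]). Studying a minimization problem through its perturbed value function, as in Lemma 2, goes back at least to Ekeland and Lebourg [7]. Successive improvement of approximate derivatives appears, in a much harder two-sided setting, in [16]. Weighting one variable to obtain a sharp constant is standard in regularity theory [12]. What we have not found in the literature is the resulting route to exact normals, in particular the iteration in Lemma 3.

The lemmas occupy Section 2. The main theorem is proved in Section 3 and its counterpart for mappings in Section 4. Section 5 contains two examples concerning the formulations.

All spaces are real and nonzero. We write $B_\rho(x)$ for the closed ball with center $x$ and radius $\rho$, and put $B_\rho=B_\rho(0)$. Products carry the maximum norm unless another metric is specified.

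## 2 Fréchet normals in Asplund spaces

For a subset $A$ of a normed space $Z$ and a point $b\in A$, the *Fréchet normal cone* and the *strict $\delta$-normal cone* are

$$N(b|A)=\Big\{z^*\in Z^*:\ \limsup_{A\ni z\to b}\frac{\langle z^*,z-b\rangle}{\|z-b\|}\le0\Big\},$$

$$\hat N_\delta(b|A)=\bigcup\{N(w|\operatorname{cl}A):\ w\in\operatorname{cl}A\cap B_\delta(b)\}.$$

*Asplund spaces* are the Banach spaces on which each continuous convex function has a dense set of points of Fréchet differentiability. This class is closed under finite products [19].

We use the Ekeland principle [6] in the following form. *Let $\varphi$ be continuous and bounded below on a complete metric space $(M,d)$, and let $m_0\in M$, $\gamma>0$. Then some $\bar m\in M$ minimizes $\varphi+\gamma d(\cdot,\bar m)$ on $M$ and satisfies $\varphi(\bar m)+\gamma d(\bar m,m_0)\le\varphi(m_0)$.*

In the rest of this section $Z$ is an Asplund space.

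**Lemma 1.** *Let $f$ be a real Lipschitz function on an open ball $U\subset Z$, and let $\varepsilon>0$. There exist a ball $B_s(u_0)\subset U$, $s>0$, and $z^*\in Z^*$ such that*

$$f(u_0+h)\ge f(u_0)+\langle z^*,h\rangle-\varepsilon s\qquad(h\in B_s).\tag{1}$$

*Proof.* For $v\in Z$ put

$$p(v)=\sup\Big\{\frac{f(u+tv)-f(u)}{t}:\ t>0,\ u\in U,\ u+tv\in U\Big\}.$$

This function is positively homogeneous and bounded on the unit ball. It is also subadditive. Indeed, two points $u$ and $u+t(v+w)$ of $U$ are joined by $m$ steps $tv/m$ alternating with $m$ steps $tw/m$. For large $m$ this path stays in $U$, so $f$ increases along it by at most $tp(v)+tp(w)$.

Thus $p$ is convex and continuous, and has a Fréchet derivative $z^*$ at some point $v$. Choose $r>0$, and then $t>0$ and $u_0$ with $u_0,\,u_0+tv\in U$, such that

$$p(v-h)\le p(v)-\langle z^*,h\rangle+\frac{\varepsilon r}{2}\quad(h\in B_r),\qquad \frac{f(u_0+tv)-f(u_0)}{t}\ge p(v)-\frac{\varepsilon r}{2}.$$

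We may assume that $B_{tr}(u_0)\subset U$: cut the segment $[u_0,u_0+tv]$ into sufficiently many equal parts and keep one with the largest increment of $f$. Put $s=tr$. For $h\in B_s$,

$$f(u_0+h)\ge f(u_0+tv)-t\,p(v-h/t)\ge f(u_0)+\langle z^*,h\rangle-\varepsilon s.\qquad\square$$

**Lemma 2.** *Let $A\subset Z$ be closed, let $g:Z\to\mathbb R$ be Lipschitz, and let $\bar z\in A$ minimize $g$ on $A$. For each $\varepsilon>0$ there exist $b\in A\cap B_\varepsilon(\bar z)$, $c\in B_\varepsilon(\bar z)$, $z^*\in Z^*$ and $r>0$ such that*

$$g(c+z-b)-g(c)\ge-\varepsilon\|z-b\|\qquad(z\in A),\tag{2}$$

$$g(c+h)-g(c)+\langle z^*,h\rangle\ge-\varepsilon\|h\|\qquad(h\in B_r),\tag{3}$$

$$\langle z^*,z-b\rangle\le\varepsilon\|z-b\|\qquad(z\in A\cap B_r(b)).\tag{4}$$

*Proof.* Let $L$ be a Lipschitz constant of $g$. Put $\gamma=\varepsilon/3$, $\lambda=\varepsilon/(3+2L/\gamma)$ and

$$\psi(z,u)=g(z-u)+\gamma\|z-\bar z\|,\qquad f(u)=\inf_{z\in A}\psi(z,u).$$

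Then $f(0)=g(\bar z)$ and $f$ is $L$-Lipschitz. Lemma 1, applied on $\{u:\|u\|<\lambda\}$ with tolerance $\gamma/2$, gives a ball $B_s(u_0)$ and a functional $z^*$. Choose $z_0\in A$ with $\psi(z_0,u_0)<f(u_0)+\gamma s/2$.

By (1), the function $\varphi(z,u)=\psi(z,u)-\langle z^*,u-u_0\rangle$ is at least $f(u_0)-\gamma s/2$ on $A\times B_s(u_0)$. Hence $\varphi(z_0,u_0)<\inf\varphi+\gamma s$. Apply the Ekeland principle on this set, with the sum metric and the constant $\gamma$. It gives a point $(b,u)$ with $\|b-z_0\|+\|u-u_0\|<s$. Put $c=b-u$ and $r=s-\|u-u_0\|>0$. Comparing $(b,u)$ with $(z,u-h)$, we obtain

$$g(c+z-b+h)-g(c)+\langle z^*,h\rangle\ge-2\gamma\|z-b\|-\gamma\|h\|\qquad(z\in A,\ h\in B_r).$$

The choices $h=0$, $z=b$ and $h=b-z$ give (2), (3) and (4), respectively.

It remains to locate $b$ and $c$. Since $g(z_0)\ge g(\bar z)$ and $s<\lambda$,

$$g(\bar z)-L\lambda+\gamma\|z_0-\bar z\|\le\psi(z_0,u_0)\le g(\bar z)+L\lambda+\gamma\lambda.$$

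So $\|z_0-\bar z\|\le(1+2L/\gamma)\lambda$. As $\|b-z_0\|<\lambda$ and $\|c-b\|<\lambda$, both points lie in $B_\varepsilon(\bar z)$. $\square$

Inequality (4) provides an approximate normal on a ball whose radius we do not control. Inequality (2) holds on all of $A$. In the next proof it covers the region between two consecutive balls.

**Lemma 3.** *Let $A\subset Z$ be closed, $b_0\in A$, $z_0^*\in Z^*$ and $0<\varepsilon\le1/2$. Suppose that $\langle z_0^*,z-b_0\rangle\le\varepsilon\|z-b_0\|$ for all $z\in A$ near $b_0$. Then there exist $b\in A\cap B_\varepsilon(b_0)$ and $z^*\in N(b|A)$ with $\|z^*-z_0^*\|\le4\varepsilon$.*

*Proof.* Put $\varepsilon_k=2^{-k}\varepsilon$. We construct $b_k\in A$, $z_k^*\in Z^*$ and $r_k\in(0,1]$ such that

$$\langle z_k^*,z-b_k\rangle\le\varepsilon_k\|z-b_k\|\qquad\big(z\in A_k:=A\cap B_{r_k}(b_k)\big).\tag{5}$$

The hypothesis provides $r_0$. Condition (5) says that $b_k$ minimizes $g(z)=\varepsilon_k\|z-b_k\|-\langle z_k^*,z\rangle$ on $A_k$. Apply Lemma 2 to $A_k$ and $g$ with tolerance $\varepsilon_{k+1}r_k$. Call the resulting objects $b_{k+1}$, $c$, $z_{k+1}^*$, $r_{k+1}$, and decrease the radius so that $r_{k+1}\le r_k/2$. Then $A_{k+1}\subset A_k$, and (4) gives (5) for $k+1$. Since $g(c+h)-g(c)\le\varepsilon_k\|h\|-\langle z_k^*,h\rangle$ for all $h$, inequalities (2) and (3) give

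$$\langle z_k^*,z-b_{k+1}\rangle\le2\varepsilon_k\|z-b_{k+1}\|\quad(z\in A_k),\qquad\|z_{k+1}^*-z_k^*\|\le2\varepsilon_k.\tag{6}$$

Also $\|b_{k+1}-b_k\|\le\varepsilon_{k+1}r_k$. Hence $b_k\to b\in A$ and $z_k^*\to z^*$, with

$$\|b-b_k\|\le\varepsilon_kr_k,\qquad\|z^*-z_k^*\|\le4\varepsilon_k.$$

Let $z\in A_k\setminus A_{k+1}$ and $d=\|z-b_{k+1}\|$. Then $d>r_{k+1}$, so $\|b-b_{k+1}\|\le\varepsilon_kd\le d/2$, and therefore $d\le2\|z-b\|$. By (6),

$$\begin{aligned}\langle z^*,z-b\rangle&=\langle z_k^*,z-b_{k+1}\rangle+\langle z^*-z_k^*,z-b_{k+1}\rangle+\langle z^*,b_{k+1}-b\rangle\\&\le(6+\|z^*\|)\,\varepsilon_kd\le2(6+\|z^*\|)\,\varepsilon_k\|z-b\|.\end{aligned}$$

Each $A_m$ is a neighborhood of $b$ in $A$, and each of its points other than $b$ lies in $A_k\setminus A_{k+1}$ for some $k\ge m$. Since $\varepsilon_k\to0$, it follows that $z^*\in N(b|A)$. $\square$

We combine the last two lemmas in the form needed below.

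**Proposition 1.** *Let $A\subset Z$ be closed, $z^\circ\in A$, $0<\varepsilon<1$, and let $g:Z\to[0,\infty)$ be Lipschitz. There exists $\bar z\in A$ with $g(\bar z)\le g(z^\circ)$ and the following property. Every neighborhood of $\bar z$ contains points $b\in A$ and $c\in Z$ such that, for some $z^*\in N(b|A)$,*

$$g(c+h)-g(c)+\langle z^*,h\rangle\ge-\varepsilon\|h\|\qquad\text{for all sufficiently small }h.\tag{7}$$

*Proof.* The Ekeland principle gives $\bar z\in A$ with $g(\bar z)\le g(z^\circ)$ that minimizes $g+\frac\varepsilon2\|\cdot-\bar z\|$ on $A$. Apply Lemma 2 to this function with any positive tolerance $\tau\le\varepsilon/10$, and then apply Lemma 3 to (4). The resulting points $b,c$ lie in $B_{2\tau}(\bar z)$. Lemma 3 changes the functional by at most $4\tau$, so (3) gives (7), because $\varepsilon/2+5\tau\le\varepsilon$. $\square$

## 3 Weak stationarity of systems of sets

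Let $\Omega_1,\dots,\Omega_n$ be subsets of a normed space $X$ with a common point $x^\circ$. For $\omega_i\in\Omega_i$ and $\rho>0$, let $\theta_\rho(\omega_1,\dots,\omega_n)$ be the supremum of those $r\ge0$ for which

$$\bigcap_{i=1}^n(\Omega_i-\omega_i-a_i)\cap B_\rho\ne\emptyset\tag{8}$$

whenever $a_1,\dots,a_n\in B_r$. The constants of [13, formulas (13) and (16)] are

$$\hat\theta=\liminf_{\substack{\Omega_i\ni\omega_i\to x^\circ\\ \rho\to+0}}\frac{\theta_\rho(\omega_1,\dots,\omega_n)}{\rho},\tag{9}$$

$$\eta=\lim_{\delta\to+0}\inf\Big\{\Big\|\sum_{i=1}^nx_i^*\Big\|:\ x_i^*\in\hat N_\delta(x^\circ|\Omega_i),\ \sum_{i=1}^n\|x_i^*\|=1\Big\}.\tag{10}$$

Both take values in $[0,\infty]$, with $\inf\emptyset=\infty$.

**Definition 1** ([13])**.** *Weak stationarity* of the system at $x^\circ$ is the condition $\hat\theta=0$. The *generalized Euler equation* at $x^\circ$ is the condition $\eta=0$.

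**Theorem 1.** *(a) For arbitrary sets in a normed space, $\hat\theta\le\eta$.*

*(b) For closed sets in an Asplund space, $\eta=\hat\theta$. In particular, $\eta\le\hat\theta/(1-\hat\theta)$ when $\hat\theta<1$.*

*Proof.* (a) This is the elementary half, and we argue essentially as in [13]. Let $0<\alpha<\hat\theta$. Choose $\delta>0$ such that (8) holds for all $\rho\in(0,\delta]$, $\omega_i\in\Omega_i\cap B_{2\delta}(x^\circ)$ and $a_i\in B_{\alpha\rho}$. Let $w_i\in\operatorname{cl}\Omega_i\cap B_\delta(x^\circ)$ and $x_i^*\in N(w_i|\operatorname{cl}\Omega_i)$, with $\sum\|x_i^*\|=1$. Fix $e_1,\dots,e_n\in B_1$.

For small $\rho$ choose $\omega_i\in\Omega_i$ within $\rho^2$ of $w_i$. By (8), some $x\in B_\rho$ satisfies $\omega_i+\alpha\rho e_i+x\in\Omega_i$ for all $i$. These points are within $O(\rho)$ of $w_i$, so $\langle x_i^*,\alpha\rho e_i+x\rangle\le o(\rho)$. Summing, dividing by $\rho$ and letting $\rho\to0$ gives

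$$\alpha\sum\langle x_i^*,e_i\rangle\le\Big\|\sum x_i^*\Big\|.$$

The supremum of the left side over the $e_i$ is $\alpha$. Hence $\alpha\le\eta$.

(b) By (a), it suffices to show that $\eta\le\alpha$ whenever $\hat\theta<\alpha<\infty$. Fix $\varepsilon\in(0,1)$. By (9), there are arbitrarily small $\rho>0$, points $\omega_i\in\Omega_i$ arbitrarily close to $x^\circ$, and vectors $a_i\in B_{\alpha\rho}$ for which (8) fails. For $z=(x_0,\dots,x_n)\in X^{n+1}$ put

$$q(z)=\max_{1\le i\le n}\|x_i-\omega_i-a_i-x_0\|,\qquad g(z)=q(z)+\alpha\|x_0\|.$$

Apply Proposition 1 to $A=X\times\Omega_1\times\dots\times\Omega_n$ and $z^\circ=(0,\omega_1,\dots,\omega_n)$. The point $\bar z=(\bar x_0,\dots,\bar x_n)$ satisfies $g(\bar z)\le g(z^\circ)\le\alpha\rho$, so

$$\|\bar x_0\|\le\rho,\qquad\|\bar x_i-\omega_i\|\le(2\alpha+1)\rho\quad(1\le i\le n).$$

Moreover $q(\bar z)>0$, since otherwise $\bar x_0$ would belong to the intersection in (8).

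Take $b=(b_0,\dots,b_n)$, $c=(c_0,\dots,c_n)$ and $z^*$ from the proposition, with $\|b-\bar z\|\le\rho$ and $q(c)>0$. Varying one coordinate at a time in the definition of $N(b|A)$ shows that $z^*=(0,x_1^*,\dots,x_n^*)$ with $x_i^*\in N(b_i|\Omega_i)$. We test (7) in two directions.

First let $h=(x,\dots,x)$ with $x$ small. This leaves $q$ unchanged, so $g$ grows by at most $\alpha\|x\|$. Hence

$$\Big\|\sum x_i^*\Big\|\le\alpha+\varepsilon.$$

Next let $h_0=0$ and $h_i=-t(c_i-\omega_i-a_i-c_0)$ with $t>0$ small. This lowers $g$ by exactly $tq(c)=\|h\|>0$. Hence

$$\sum\|x_i^*\|=\|z^*\|\ge1-\varepsilon.$$

Divide the $x_i^*$ by $\|z^*\|$. The distances $\|b_i-x^\circ\|\le\|\omega_i-x^\circ\|+(2\alpha+2)\rho$ can be made arbitrarily small, so $\eta\le(\alpha+\varepsilon)/(1-\varepsilon)$. Now let $\varepsilon\to0$. $\square$

**Corollary 1.1** (Extended extremal principle)**.** *For finitely many closed subsets of an Asplund space, weak stationarity at a common point is equivalent to the generalized Euler equation there.*

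*Remark 1.* The proofs in [13] work with the joint lower limit (9). Formula (12) of [13] also presents the constant as an iterated lower limit $\hat\theta'$, taken first in $\rho$ and then in the $\omega_i$. Clearly $\hat\theta\le\hat\theta'$. If the normals in (10) are taken only at points of the sets themselves, the proof of (a) with $\omega_i=w_i$ gives $\hat\theta'\le\eta$. For closed sets, Theorem 1 therefore holds with either definition. For nonclosed sets the two limits can differ (Example 1).

## 4 Weak stationarity of multifunctions

Let $F:X\rightrightarrows Y$ act between normed spaces, and let $(x^\circ,y^\circ)\in\operatorname{gph}F$. The constants of [13, formulas (22) and (24)] are

$$\hat\theta[F]=\liminf_{\substack{\operatorname{gph}F\ni(x,y)\to(x^\circ,y^\circ)\\ \rho\to+0}}\frac{\sup\{r\ge0:\ B_r(y)\subset F(B_\rho(x))\}}{\rho},$$

$$\eta[F]=\lim_{\delta\to+0}\inf\big\{\|x^*\|:\ (x^*,y^*)\in\hat N_\delta(x^\circ,y^\circ|\operatorname{gph}F),\ \|y^*\|=1\big\}.$$

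Their vanishing defines, respectively, *weak stationarity* of $F$ and the *generalized Lagrange multipliers rule* at $(x^\circ,y^\circ)$.

**Theorem 2.** *(a) For any such $F$, $\hat\theta[F]\le\eta[F]$.*

*(b) Equality holds if both $X$ and $Y$ are Asplund and $\operatorname{gph}F$ is closed.*

*Proof.* (a) Let $0<\alpha<\hat\theta[F]$. Let $(x^*,y^*)$, with $\|y^*\|=1$, be a Fréchet normal to $\operatorname{cl}\operatorname{gph}F$ at a point $w$ sufficiently close to $(x^\circ,y^\circ)$. Fix $e$ in the unit ball of $Y$. For small $\rho$ choose $(x,y)\in\operatorname{gph}F$ within $\rho^2$ of $w$, and then $u\in B_\rho$ with $y+\alpha\rho e\in F(x+u)$. Normality gives

$$\langle x^*,u\rangle+\alpha\rho\langle y^*,e\rangle\le o(\rho).$$

Thus $\alpha\langle y^*,e\rangle\le\|x^*\|$ for every such $e$, and $\alpha\le\eta[F]$.

(b) Let $\hat\theta[F]<\alpha<\infty$ and $0<\varepsilon<1$. There are arbitrarily small $\rho>0$ and points $(x_0,y_0)\in\operatorname{gph}F$ arbitrarily close to $(x^\circ,y^\circ)$ for which some $\tilde y\in B_{\alpha\rho}(y_0)$ lies outside $F(B_\rho(x_0))$. Apply Proposition 1 to $A=\operatorname{gph}F$, $z^\circ=(x_0,y_0)$ and

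$$g(x,y)=\|y-\tilde y\|+\alpha\|x-x_0\|.$$

The point $\bar z=(\bar x,\bar y)$ satisfies $g(\bar z)\le\alpha\rho$. So $\|\bar x-x_0\|\le\rho$ and $\|\bar y-y_0\|\le2\alpha\rho$, and the first of these bounds forces $\bar y\ne\tilde y$.

Take $b$, $c=(c_1,c_2)$ and $z^*=(x^*,y^*)$ from the proposition, with $\|b-\bar z\|\le\rho$ and $c_2\ne\tilde y$. In (7), the choice $h=(x,0)$ gives $\|x^*\|\le\alpha+\varepsilon$. The choice $h=(0,t(\tilde y-c_2))$ with $t>0$ small gives $\|y^*\|\ge1-\varepsilon$. As $b$ is arbitrarily close to $(x^\circ,y^\circ)$, we get $\eta[F]\le(\alpha+\varepsilon)/(1-\varepsilon)$. Let $\varepsilon\to0$ and $\alpha\downarrow\hat\theta[F]$. $\square$

**Corollary 2.1.** *For a closed-graph mapping between Asplund spaces, weak stationarity at a point of the graph is equivalent to the generalized Lagrange multipliers rule there.*

*Remark 2.* Theorem 2(b) of [13] names only $X$ as Asplund, but its proof applies the sum rule in $X\times Y$. The assumption on $Y$ cannot be omitted (Example 2).

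## 5 Examples

These examples support Remarks 1 and 2 and are not used in the proofs.

**1.** Let $x^\circ=0$ and

$$\Omega_1=\Omega_2=\mathbb R\setminus\bigcup_{k\ge1}[2^{-k},\,2^{-k}+8^{-k}].$$

Every point of this set is a Lebesgue density point. Thus, for fixed $\omega_1,\omega_2$ and $|a_i|\le\rho$, the intersection in (8) omits from $B_\rho$ only a set of measure $o(\rho)$. Hence $\hat\theta'\ge1$. The closure has nonzero normals of opposite signs at the two ends of each gap, so $\eta=0$. By Theorem 1(a), $\hat\theta=0$.

**2.** Let $X=\mathbb R$, $Y=\ell^1\times\mathbb R$, and $F(x)=E$ for all $x$, where $E$ is the epigraph of $-\|\cdot\|_1$. The graph is closed, and $\hat\theta[F]=0$ at the origin because $0$ is a boundary point of $E$. A nonzero Fréchet normal to $E$ would give a Fréchet subgradient of the concave Lipschitz function $-\|\cdot\|_1$, and hence a point of Fréchet differentiability of the norm of $\ell^1$. There are no such points, so $\eta[F]=\infty$.
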